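# Trendsetters with long histories: Lower bounds for inference in network games

Claude

*Autonomous unpublished manuscript*

**Abstract**—Berry and Subramanian showed that, at low noise, the first mover in a network coordination game and the most likely history of adoption can be recovered from a snapshot by a shortest path search through all $2^n$ states of the $n$ agents. We show that for every fixed rational pay-off ratio there is little room to improve this search in the worst case. There are unweighted networks on which every most likely history visits $2^{n-O(\sqrt n\log n)}$ states. This follows from a simulation theorem: $N+O(\sqrt m\log m)$ best-responding agents can run any program with $N$ bits of memory and $m\ge N$ instructions. Hence an algorithm that only names the first mover, in time $2^{n-n^\gamma}$ with $\gamma>1/2$, would give a comparable speed-up for every deterministic computation with $N$ bits of memory and input length $O(N)$. We also give a reduction from formula satisfiability that applies at polynomially large inverse temperature.

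## I. INTRODUCTION

Coordination games with noisy best responses are a standard model for the spread of a technology through a social network [2], [3]. Berry and Subramanian [1] posed an inverse problem for this model: given one snapshot, find the *first mover* and the history that led to the snapshot. They reduced the low temperature case to a shortest path problem on the state space $\mathcal X$, where $|\mathcal X|=2^n$, and solved it in time $O(|\mathcal X|\log|\mathcal X|)$. They expected an exact solution to be intractable. They also gave an example in which the first mover abandons the new technology before the snapshot is taken.

In this paper we ask how much of the factor $|\mathcal X|$ can be saved. We show that, when the pay-offs are rational, a first mover who switches back can leave the network in a position to run an arbitrary program, with nearly one bit of memory per agent. For reporting the history step by step, this gives an unconditional lower bound of $|\mathcal X|^{1-o(1)}$. For naming the first mover, it gives a reduction from general space-bounded computation that preserves the exponent.

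The closest earlier work is by Askalidis, Berry and Subramanian [4]. For arbitrary node thresholds, they prove that it is NP-hard to decide whether one adopter could have produced a snapshot. They also prove that a feasible snapshot can be produced without anyone but the first mover switching back [4, Lemma 5]. Their agents break ties in a fixed way. Under logistic responses an indifferent agent may move either way, and our results show how much difference this makes. PSPACE-completeness is known for majority dynamics with block-sequential updates [5] or directed influence [6], and for many reconfiguration problems [7], [8]. Such results allow a polynomial increase in size, whereas here even a constant factor would change the exponent. Closer in spirit is Lampis [9], who relates the exact exponents of several problems, including a reconfiguration problem, to satisfiability parameterized by pathwidth. Tight exponents have usually been derived from the strong exponential time hypothesis. Following the recent refutation of the exponential time hypothesis [10]–[12], we use neither hypothesis.

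## II. COORDINATION GAMES & HISTORIES

We use the model of [1]. The $n$ agents are the nodes of a simple undirected graph, and each plays $A$ or $B$. A link pays $v_A$ if both ends play $A$, $v_B>v_A>0$ if both play $B$, and zero otherwise. We scale the pay-offs so that $v_A+v_B=1$, and write $q=v_A=(1-h)/2<1/2$. *Throughout, $h\in(0,1)$ is a fixed rational number*, and implied constants may depend on it.

A node playing $B$ is *on*, and a state is identified with its set $S$ of on nodes. A node $v$ of degree $d_v$ has threshold $\theta_v=qd_v$. Up to scaling and an additive constant, the energy in [1] is
$$H(S)=\sum_{v\in S}\theta_v-e(S),$$
where $e(S)$ counts the edges inside $S$. If $v$ has $k$ on neighbors, switching it on changes $H$ by $\theta_v-k$, and switching it off changes $H$ by $k-\theta_v$. Each node revises its action at rate 1. At a revision, a switch that changes $H$ by $\Delta$ is made with probability $1/(1+e^{\beta\Delta})$.

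A *history* $w$ is a sequence of single switches, and its cost $W(w)$ is the sum of the increases of $H$ along it. Let $e_i=\{i\}$, and let $z$ be the snapshot. Among all histories from the states $e_1,\dots,e_n$ to $z$, those of least cost are the *most likely histories*. Their initial nodes are the *shortest path estimates*. For fixed observation time $t$ and large enough $\beta$, every maximum likelihood estimate of the first mover is a shortest path estimate [1, Corollary 1].

We call a history *free* if $W(w)=0$, i.e., if every switch is a best response, with ties allowed.

## III. LOWER BOUNDS FOR INFERRING HISTORY

A *program* has a memory $x\in\{0,1\}^N$, a finite set of control states and a nonempty list of instructions $(s,s',i,\alpha,\alpha')$. Such an instruction takes a configuration $(s,x)$ with $x_i=\alpha$ to $(s',x')$, where $x'$ is $x$ with bit $i$ set to $\alpha'$. A *run* may apply instructions forwards or backwards, as in symmetric computation [13]. Three control states $s_1,s_2,s_*$ are distinguished. Our main result is the following.

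*Theorem 1:* Given a program with $N\ge2$ bits and at most $m$ instructions, where $m\ge N$, one can construct in time $m^{O(1)}$ a network with
$$N\le n\le N+O(\sqrt m\log m)$$
nodes, a snapshot $z$ and two nodes $i_1,i_2$ with the following properties.

1. There is no free history from $e_i$ to $z$ for $i\notin\{i_1,i_2\}$.
2. If there is a run of $T$ steps from $(s_j,0)$ to $(s_*,0)$, then there is a free history of at most $(T+1)m^{O(1)}$ steps from $e_{i_j}$ to $z$.
3. If there is a free history of $T$ steps from $e_{i_j}$ to $z$, then for some $x$ there is a run of at most $T$ steps from $(s_j,x)$ to $(s_*,0)$.

All but $O(\sqrt m\log m)$ of the nodes have degree $O(1)$.

The theorem follows at once from Propositions 1 and 2 below. Its first consequence is unconditional.

*Corollary 1:* For infinitely many $n$ there are a network with $n$ nodes and a snapshot for which the shortest path estimate is unique and every most likely history visits at least $2^{n-O(\sqrt n\log n)}$ distinct states.

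See Section III-C. Thus no algorithm that writes out a most likely history can improve on the worst-case running time in [1] by more than a factor $2^{O(\sqrt n\log n)}=|\mathcal X|^{o(1)}$. The next result concerns algorithms that return only the first mover. Here $F$ denotes a nondecreasing function.

*Corollary 2:* Suppose that the shortest path estimate can be found in time $F(n)$ whenever it is unique and has a free history to $z$. Fix a deterministic Turing machine. Then the outcome of any halting computation with a read-only input of length at most $m$ and a binary work tape of $N\le m$ cells can be found in time
$$F\big(N+O(\sqrt m\log m)\big)+m^{O(1)}.$$
In particular, finding a shortest path estimate is PSPACE-hard.

See Appendix III. For example, $F(n)=2^{n-n^\gamma}$ with $1/2<\gamma<1$ gives time $2^{N-\Omega(N^\gamma)}$ when $m=O(N)$. Likewise, $F(n)=|\mathcal X|^{1-\varepsilon}$ gives time $2^{(1-\varepsilon)N+o(N)}$ when $m\le N^{1.99}$. This covers quantified Boolean formulas with $N$ variables and a CNF matrix of that length, since they can be evaluated with $N+O(\log N)$ bits. We know of no such simulation of general space-bounded computation.

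For programs with short runs, the noise need not be taken to zero.

*Corollary 3:* There is a constant $C$ with the following property. Suppose that, for $t=1$ and $\beta=n^C$, a node whose likelihood is within a factor $2^n$ of the maximum can be found in time $F(n)$. Then satisfiability of AND/OR/NOT formulas of any depth, with $N$ variables and size $m\ge N$, can be decided in time $N\cdot F(N+O(\sqrt m\log m))+m^{O(1)}$.

See Appendix III.

### A. From signal systems to networks

We pass through an intermediate model in the style of [7], [8]. A *signal system* has binary *cells* and binary *signals*. A signal is either a *sensor*, given by a set $S$ of cells and an integer $0\le k\le|S|$, or a *gate*, given by a set of earlier signals called its inputs. There is also a nonempty list of *clauses*, each a triple of signals with repetitions allowed. A state is *valid* if

- for every on sensor $(S,k)$, exactly $k$ cells of $S$ are on;
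- every input of an on gate is on;
- every clause contains an on signal.

A *move* flips one cell or signal and takes a valid state to a valid state. Note that a cell cannot flip while a sensor containing it is on. The system has *width* at most $D$ if it has at most $D$ signals, $D$ clauses and $D^2$ cells, and each sensor contains at most $D$ cells.

A *marked system* is a signal system with three valid states $y^1,y^2,y^*$. In addition, for $j=1,2$, one signal in each clause is *$j$-marked*, and it must be on in $y^j$.

*Proposition 1:* From a marked system with $\nu$ cells and width at most $D$, one can construct in polynomial time a network with $\nu+O(D)$ nodes, a snapshot $z$ and nodes $i_1,i_2$ such that:

1. there is no free history from $e_i$ to $z$ for $i\notin\{i_1,i_2\}$;
2. if $M$ moves lead from $y^j$ to $y^*$, there is a free history of at most $(M+1)n^{O(1)}$ steps from $e_{i_j}$ to $z$;
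3. if there is a free history of $M$ steps from $e_{i_j}$ to $z$, then at most $M$ moves lead to $y^*$ from some valid state in which all $j$-marked signals are on.

Every cell and signal is a node, and a cell lying in $k$ sensors has degree $O(k+1)$.

See Appendix I. Each clause is enforced by a token that moves around a hexagon. The first mover supplies one token to each hexagon when she switches back. The snapshot accounts for all the energy she supplies, which forces the cells and signals to switch only when they are indifferent.

### B. From programs to signal systems

*Proposition 2:* From a program as in Theorem 1, one can construct in time $m^{O(1)}$ a marked system of width at most $D=O(\sqrt m\log m)$ such that:

1. a run of $T$ steps from $(s_j,0)$ to $(s_*,0)$ yields at most $(T+1)m^{O(1)}$ moves from $y^j$ to $y^*$;
2. $M$ moves to $y^*$ from a valid state with all $j$-marked signals on yield a run of at most $M$ steps from some $(s_j,x)$ to $(s_*,0)$.

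The number of cells is between $N$ and $N+O(D)$, and all but $O(D)$ of them lie in exactly three sensors.

See Appendix II. The difficulty is that $N$ bits must be protected, read and written with only about $\sqrt N$ sensors. We store them in a square array whose rows are balanced by Knuth's code [14], so that one sensor can freeze a whole row. To read a row, we erase it and recover its contents from the column parities, as one recovers a failed disk in a RAID array [15].

### C. Example

We prove Corollary 1 with a binary counter. Call a program *deterministic* if each configuration has at most one forward step and $(s_*,0)$ has none. The configurations connected to $(s_*,0)$ then form a tree directed towards it. Backward steps therefore neither create runs to $(s_*,0)$ nor shorten them (cf. [13]).

From $s_1$, our program clears the bits one by one and enters state $t_1$. In state $t_i$ it flips bit $i$. It then goes to $t_1$ if the new value is 1, and to $t_{i+1}$ otherwise, where $t_{N+1}=s_*$. No instruction mentions $s_2$. This program is deterministic and has $4N$ instructions. From every $(s_1,x)$ it reaches $(s_*,0)$, and it takes at least $2^N$ steps to do so.

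By Theorem 1, $i_1$ is the only node with a free history to $z$. The most likely histories are therefore the free ones from $e_{i_1}$, and each has at least $2^N$ steps. Erasing loops keeps a history free, so each also visits at least $2^N$ distinct states. Finally, $N\ge n-O(\sqrt n\log n)$. ∎

The example also applies to the max-product estimator of [1]. As $\beta\to\infty$, its scores for histories of positive cost tend uniformly to zero, while the score of a fixed free history stays bounded below. For large $\beta$, the maximizing path thus needs at least $2^{n-O(\sqrt n\log n)}$ Viterbi rounds.

## IV. CONCLUSIONS

For every rational $h$, the worst-case length of the shortest most likely history is $|\mathcal X|^{1-o(1)}$ along an infinite sequence of network sizes. The search in [1] therefore has the best possible exponent for reporting that history. For naming the first mover alone, our result is a reduction rather than an unconditional time bound: any improvement in the exponent carries over to general space-bounded computation with inputs of length up to $N^{1.99}$.

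The networks and snapshots are constructed, and we make no claim about typical ones. The construction needs exact indifference, which is why $h$ is rational, and it uses a small number of nodes of high degree. It remains open whether the term $\sqrt n\log n$ can be reduced, and what the right exponent is on networks of bounded degree.

## APPENDIX I: PROOF OF PROPOSITION 1

*The core.* Let $K\ge1$ be the number of clauses. Take one node for each cell and each signal. Join each sensor to its cells and each gate to its inputs. For each clause $(y_1,y_2,y_3)$, add a hexagon $u_1u_1'u_2u_2'u_3u_3'$ and join the *twins* $u_k,u_k'$ to $y_k$. We say that a gate *uses* its inputs and that $u_k,u_k'$ *use* $y_k$.

Set $\tau_v=0$ for a cell, $\tau_v=k$ for a sensor $(S,k)$, and $\tau_v=2$ for a hexagon node. For a gate, let $\tau_v$ be its number of inputs. For a 0/1 state $x$ of the core, define $E(x)=\sum_v\tau_vx_v-\sum_{uv}x_ux_v$, where the second sum is over core edges. Regrouping gives
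$$E(x)=\sum_{s=(S,k)}x_s\Big(k-\sum_{c\in S}x_c\Big)+\sum_{u\text{ uses }y}x_u(1-x_y)+\sum_{\text{hexagons}}\mathrm{arcs}(x).\tag{1}$$
Here $\mathrm{arcs}(x)$ is the number of maximal paths of on nodes in the hexagon, and is 0 if the hexagon is empty or full.

*The rest of the network.* The remaining nodes turn the numbers $\tau_v$ into effective thresholds.

- The *candidate* $i_j$ is joined to one node of each hexagon, its *root*, which uses the $j$-marked signal of that clause.
- There are *layers* $\Lambda_1,\dots,\Lambda_\ell$ of sizes $\lambda_1,\dots,\lambda_\ell$, with consecutive layers completely joined. With $\rho=(1-q)/q>1$, let $\lambda_{k+1}=\lfloor\sqrt\rho\,\lambda_k\rfloor$. The constant $\lambda_1>1/q$ is large enough that the sizes grow geometrically. We stop at the first $\ell\ge3$ with $\lambda_{\ell-1}\ge C_1D$, for a constant $C_1\ge7$ chosen below. The nodes of $\Lambda_\ell$ are the *anchors*.
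- Each node of $\Lambda_1$ is connected to each candidate by $\kappa=\lceil q\lambda_2/(1-2q)\rceil$ paths of length two. Their middle nodes, which have degree 2, are the *relays*.
- The *starter* $\sigma$ is joined to all anchors and to all core nodes other than cells. There are at most $7D$ such core nodes.
- There is a clique $Q$ of size $C_2D$.

We now pad the degrees. Let $d'_v$ be the degree of $v$ so far. For a core node $v$, let $\epsilon_v=1$ if $v$ is joined to $\sigma$, and $\epsilon_v=0$ otherwise. Take the least integer $\alpha_v\ge d'_v+2$ for which $(\tau_v+\alpha_v+\epsilon_v)/q$ is an integer. This quotient is at least $2\alpha_v\ge d'_v+\alpha_v$. Join $v$ to $\alpha_v$ anchors, and to enough nodes of $Q$ to make the quotient its degree. Then
$$\theta_v=\tau_v+\alpha_v+\epsilon_v.\tag{2}$$
Using edges to $Q$, raise the degree of $\sigma$ to $\lfloor\lambda_\ell/q\rfloor$, so that $\lambda_\ell-1<\theta_\sigma\le\lambda_\ell$. In the same way, raise the degree of each candidate $i$ to $\lceil(d'_i+2)/q\rceil$.

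Since $\tau_v\le d'_v$, a core node asks for $O(d'_v+1)=O(D)$ new neighbors. The core asks for $O(D^2)$ in total. We assign anchors in cyclic order, and choose $C_1$ so large that no edge is repeated and each anchor has degree at most $2\lambda_{\ell-1}$. We assign nodes of $Q$ in the same way. We choose $C_2$ so large that no edge is repeated and each node of $Q$ has at most $q(|Q|-1)-2$ neighbors outside $Q$.

The network has $\nu+O(D)$ nodes. Relays have threshold $2q\in(0,1)$, and all other thresholds exceed 1. Moreover:

(∗) While at most one node of $Q$ is on, a free history cannot switch on a candidate or a node of $Q$.

Let $R$ consist of the relays, the layers and $\sigma$. In the snapshot $z$, all of $R$ is on, while $Q$ and the candidates are off. The cells and signals are as in $y^*$. Each hexagon has exactly one on node, which uses an on signal. By (1), $E(z)=K$.

Suppose that the anchors and $\sigma$ are on and $Q$ is off. By (2), if both candidates are off, a switch in the core changes $H$ exactly as it changes $E$. If only $i_j$ is on, it changes $H$ exactly as it changes
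$$E_j=E-(\text{number of on roots of }i_j).$$

*Proof of 1).* Let $U$ consist of $i$ and the relays adjacent to $i$, and suppose that all on nodes lie in $U$. No candidate can switch on, by (∗). A relay outside $U$ has no on neighbor. Any other node outside $U$ has at most one. Hence a free history from $e_i$ stays within $U$ and cannot reach $z$.

*Proof of 2).* Starting from $e_{i_j}$, switch on the relays adjacent to $i_j$, then $\Lambda_1$, then the other relays, then the remaining layers in order, and then $\sigma$. These switches are free because $\kappa\ge q(2\kappa+\lambda_2)$, $\lambda_{k+1}\le\rho\lambda_{k-1}$, the anchors have degree at most $2\lambda_{\ell-1}$, and $\theta_\sigma\le\lambda_\ell$.

Next switch on the cells, sensors and gates that are on in $y^j$, in that order, followed by the roots of $i_j$. None of these switches changes $E_j$. Then switch off $i_j$, which has fewer than $\theta_{i_j}$ on neighbors.

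Each hexagon now has one on node, its *token*. A token can pass to an adjacent node that uses an on signal, by two switches that preserve $E$. The nodes that use on signals form a connected part of the hexagon, since any two pairs of twins are adjacent.

We now perform the $M$ moves. Before switching off a signal, we pass every token that uses it to a node that uses another on signal. Such a signal exists because the next state is valid. By (1), every switch preserves $E$. Finally, we pass the tokens to their positions in $z$. Each move takes $O(D)$ switches.

*Proof of 3).* Consider a free history from $e_i$ to $z$, where $i=i_j$. By (∗), $Q$ and the other candidate stay off, and $i$ switches off exactly once.

Say that a node of $R$ *settles* when it switches on for the last time. At each moment, split the set $S$ of on nodes into two parts. The set $Z$ consists of the settled nodes, together with $i$ if it is still on, and $Y=S\setminus Z$. Put
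$$\Phi=H(S)-H(Z)=H(Y)-e(Y,Z),$$
where $e(Y,Z)$ counts the edges between $Y$ and $Z$. Initially $\Phi=0$. At the end $Z=R$, so (2) gives $\Phi=E(z)=K$. There are three kinds of step.

- A switch that changes $Y$ changes $\Phi$ by $\Delta H\le0$.
- When a node settles, $\Phi$ falls by the number of its neighbors in $Y$.
- When $i$ switches off, $\Phi$ rises by the number of its neighbors in $Y$. These are roots and relays.

A relay counted in the third kind of step entered $Y$ with $\Delta H\le2q-1$. It must later leave $Y$, which it can do only with no on neighbor, and so with $\Delta H=-2q$. These two switches lose at least the unit that the relay contributes. There are only $K$ roots, and $\Phi$ must gain $K$. It follows that

(a) all roots of $i$ are on when $i$ switches off;

(b) every switch in the core has $\Delta H=0$;

(c) no node has a neighbor in $Y$ when it settles.

Apply (c) to $\sigma$. When $\sigma$ settles, all core nodes other than cells are off, so $E=0$. All of its on neighbors are settled anchors. Since $\theta_\sigma>\lambda_\ell-1$, every anchor has settled. From this moment on, (b) shows that core switches preserve $E_j$ while $i$ is on, and preserve $E$ afterwards. If $i$ were already off, $E$ would stay at $0\ne K$. Hence $i$ is still on.

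We claim that the following hold from this moment on.

(I) For every on sensor $(S,k)$, exactly $k$ cells of $S$ are on. Every signal used by an on node is on.

(II) While $i$ is on, each hexagon is either empty or has a single arc, which contains the root. Afterwards, each hexagon has a single arc.

Both hold when $\sigma$ settles. By (a), they survive the switch of $i$. We check core switches using (1).

- Switching a cell changes $E$ by plus or minus the number of on sensors that contain it. Hence there are none.
- When a signal switches on, its users are off by (I). The change in $E$ is $k-\sum_{c\in S}x_c$ for a sensor, and the number of off inputs for a gate. This change must be zero.
- When a signal switches off, its own terms are zero by (I). The change in $E$ is its number of on users, which must be zero.
- When a hexagon node switches, its term $x_u(1-x_y)$ starts at zero and so cannot fall. If (I) or (II) fails after the switch, then either this term rises or the hexagon takes a pattern that (II) forbids. The patterns allowed by (II) are exactly those for which the hexagon's own term is 0 in $E_j$, or 1 in $E$, according to the phase. The total is preserved, so the term $x_u(1-x_y)$ must rise and the hexagon's term must fall. The first requires that $u$ switches on while $y$ is off. The second then requires that the hexagon becomes full. But in that case the twin of $u$ was on, so $y$ is on by (I). This is a contradiction.

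This proves the claim. After $i$ switches off, (I) and (II) show that the cells and signals always form a valid state. At that switch all $j$-marked signals are on, by (a) and (I). The rest of the history gives the required moves. ∎

## APPENDIX II: PROOF OF PROPOSITION 2

*Tests and guards.* A *register cell* $c$ comes with two sensors of its own, $[c=0]$ and $[c=1]$. A gate forms a conjunction of any number of signals. To form the disjunction of $y$ and $y'$, add an auxiliary cell $o$ with two such sensors, add the clause $([o=0],y,y')$, and take $[o=1]$ as the output.

A circuit of conjunctions and binary disjunctions thus costs $O(1)$ cells, signals and clauses per circuit node. Conditions on registers may also contain negations, by De Morgan's laws. We call the output of such a circuit a *test*. In a valid state, a test is on only if its condition holds.

The circuits are *at rest* if their gates and auxiliary cells are off, and every register or auxiliary cell has its true sensor on. From rest, a test that evaluates to true on the current sensor values can be *raised*. To do so, go through the true nodes of its circuit in order. For a conjunction, switch on the gate. For a disjunction, switch off $[o=0]$, flip $o$ and switch on $[o=1]$. Reversing these moves *lowers* the test.

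To *guard* a register cell $c$ by a test $y$ that does not read $c$, we add the clause $([c=0],[c=1],y)$. Both sensors must be off for $c$ to flip, so $c$ can flip only if the condition of $y$ holds. Conversely, if $y$ can be raised, we can flip $c$ and return to rest. We raise $y$, switch off the true sensor of $c$, flip $c$, switch on its other sensor and lower $y$.

*The array.* Let $L$ be the power of two in $[\sqrt N,2\sqrt N)$, and let $b=2\lceil N/(2L)\rceil$. Pad the memory with unused bits and split it into $L$ words of $b$ bits.

A *row* is a string $(v,k,k')$ of length $b'=b+2\lceil\log_2(b+1)\rceil$, where $v$ has $b$ bits and $k,k'$ have equal lengths. It *decodes* to the word $v$ with its first $\min(k,b)$ bits complemented. Every word is the decoding of some row of weight $b'/2$ [14]. Indeed, complementing longer and longer prefixes of a word of weight $\omega$ moves its weight from $\omega$ to $b-\omega$ in unit steps. Some prefix length $k$ therefore gives weight $b/2$, and we let $k'$ be the bitwise complement of $k$. The row with the least such $k$ is the *encoding* of the word.

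The system has an $L\times b'$ array of cells, which is $N+O(\sqrt N\log N)$ cells in all. It also has these registers:

- a *pool* of $L$ cells, and an instruction number $I$;
- cells $g_c$ and $f_c$ for each column $c$, where we write $g=(g_c)$;
- two *pages* $P_0,P_1$, each holding a control state $s$, a row number $r$ and a string $p\in\{0,1\}^{b'}$;
- a pointer cell $\pi$. We call $P_\pi$ the *current* page and the other page the *spare*.

Row $r$ has two sensors on its cells: $\mathrm{lock}_r$ with target $b'/2$, and $\mathrm{empty}_r$ with target 0. Column $c$ has a sensor $\mathrm{col}_c$ with target $L$, on the cells of the column together with the pool. Each row has the clause
$$(\mathrm{lock}_r,\ \mathrm{empty}_r,\ \mathrm{open}_r),$$
where $\mathrm{open}_r$ tests that the current row number is $r$ and that all $f_c$ are 0.

The pool and $I$ are unguarded. The cells of $P_e$ are guarded by $\pi\ne e$, and $g_c$ is guarded by $f_c=0$. The cell $f_c$ is guarded by
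$$\mathrm{col}_c\ \wedge\ \big(|\text{pool}|+g_c\equiv L \pmod 2\big),$$
where $|\text{pool}|$ is the number of on cells in the pool. The guard of $\pi$ requires that all $f_c$ are 1 and that one of the following holds.

- *Seek:* the two pages have the same $s$ and the same $p$, and $p=g$.
- *Step:* the two pages have the same $r$, and $\mathrm{empty}_r$ is on. Moreover, instruction $I$ acts on a bit of word $r$, and it takes the pair $(s,\ \text{decoding of }p\oplus g)$ of one page to that of the other.

Both conditions are symmetric in the pages, so the guard does not read $\pi$. Finally, we add the clause $(\mathrm{start}_1,\mathrm{start}_2,\top)$. Here $\mathrm{start}_j$ tests that the current control state is $s_j$, and $\top$ is a gate with no inputs.

*Size.* Apart from looking up instruction $I$, the tests need one parity circuit for the pool, $O(L+b')$ comparisons of $O(\log m)$-bit numbers, and $O(L+b')$ further circuit nodes.

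For the lookup we use a standard square-root construction (cf. [16]). Repeat instructions until there are $4^a$ of them, where $m\le4^a<4m$. Split $I$ into two halves $I',I''$ of $a$ bits each. Build the tests $[I'=u]$ and $[I''\ne v]$ for all $u,v$, using $O(a2^a)$ circuit nodes. Any Boolean function $\phi$ of $I$ equals
$$\bigvee_u\Big([I'=u]\wedge\bigwedge_{v:\,\phi(u,v)=0}[I''\ne v]\Big),$$
which costs $O(2^a)$ further nodes. We do this for each of the $O(\log m)$ bits that describe an instruction, and for their negations. The width is therefore $O(\sqrt m\log m)$, and so is the number of cells outside the array. Each cell of the array lies in three sensors.

*The states $y^1,y^2,y^*$.* A *rest state* for a configuration $(s,x)$ is a state of the following form. The rows are the encodings of the words of $x$. The current page holds $s$, and its $p$ is the XOR of all rows. All $f_c$ are 0. The lock sensors and $\top$ are on, the empty and column sensors are off, and the circuits are at rest. The remaining register contents are arbitrary. Such a state is valid.

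Let $y^*$ be a rest state for $(s_*,0)$. Let $y^j$ be obtained from a rest state for $(s_j,0)$ by raising $\mathrm{start}_j$. We $j$-mark $\mathrm{start}_j$ in the last clause. In every other clause, we $j$-mark any signal that is on in $y^j$.

*Proof of 1).* A *scan* treats each column $c$ in turn. It sets $|\text{pool}|$ to $L$ minus the weight of the column, and sets $g_c$ to the parity of the column. It then switches on $\mathrm{col}_c$, flips $f_c$ to 1 and switches off $\mathrm{col}_c$. An *unscan* returns each $f_c$ to 0 in the same way.

Any two rest states for the same configuration are connected. First scan, so that $g=p$. Copy $s$ and $p$ to the spare page, give it the desired row number, and flip $\pi$ using Seek. Do this a second time if the other value of $\pi$ is wanted. Then unscan, and set the spare page, $g$, the pool and $I$ as required.

To apply an instruction to word $r$, in either direction, start from a rest state with current row number $r$ and proceed as follows.

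1. Raise $\mathrm{open}_r$, switch off $\mathrm{lock}_r$, clear the row, switch on $\mathrm{empty}_r$ and lower $\mathrm{open}_r$.
2. Scan. Now $p\oplus g$ is the row that was erased.
3. Let $s'$ be the new control state and $u$ the encoding of the new word. Write $(s',r,g\oplus u)$ on the spare page, set $I$, and flip $\pi$ using Step. Then unscan.
4. Raise $\mathrm{open}_r$, switch off $\mathrm{empty}_r$, write $u$ in the row, switch on $\mathrm{lock}_r$ and lower $\mathrm{open}_r$.

This takes $m^{O(1)}$ moves and ends in a rest state for the new configuration. The claim follows by induction on the length of the run.

*Proof of 2).* Every state connected to $y^*$ satisfies
$$f_c=1\ \Longrightarrow\ g_c\text{ is the parity of column }c.\tag{3}$$
Indeed, (3) holds in $y^*$, moves are reversible, and every move preserves (3). A cell of row $r$ can flip only when $\mathrm{lock}_r$ and $\mathrm{empty}_r$ are off. In that case $\mathrm{open}_r$ is on, so all $f_c$ are 0. The cell $g_c$ can flip only when $f_c=0$. The guard of $f_c$ implies the conclusion of (3).

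We assign a configuration to each such state. Let $(s,r,p)$ be the current page, and take $s$ as the control state. For $r'\ne r$, word $r'$ is the decoding of row $r'$. Word $r$ is the decoding of
$$p\ \oplus\ \bigoplus_{r'\ne r}(\text{row }r').\tag{4}$$
The cells of the current page cannot flip. An array cell can flip only if it lies in the current row $r$, which the definition does not use. So the configuration can change only when $\pi$ flips. At such a flip all $f_c$ are 1, and by (3) $g$ is the XOR of all rows.

If Seek holds, then for either page (4) equals its row $r$, and the configuration does not change. If Step holds, then row $r$ is empty and (4) equals $p\oplus g$. The configuration then changes by one instruction, applied forwards or backwards.

The given moves therefore yield a run of at most $M$ steps that ends at $(s_*,0)$. It begins in control state $s_j$, because $\mathrm{start}_j$ is on. ∎

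## APPENDIX III: PROOFS OF COROLLARIES 2 AND 3

*Corollary 2.* Store the work tape and the two head positions, written in binary, in $N+O(\log m)$ bits. For each state of the machine, a decision tree on the input position finds the scanned input symbol, which is built into the program. For each state and input symbol, a decision tree on the work position leads to the instructions that read and rewrite the scanned cell. Updating the positions takes $O(\log m)$ further instructions. The total is $O(m)$.

Take two disjoint copies of this program. Copy $j$ starts at $s_j$ by clearing the memory, and then simulates the machine. If the machine accepts, copy 1 clears the memory again and enters $s_*$. Copy 2 does the same if the machine rejects. In the other cases the copies stop.

The program is deterministic. By the observation in Section III-C and Theorem 1, exactly one node has a free history to $z$. It is $i_1$ if the machine accepts, and $i_2$ if it rejects. This node is the unique shortest path estimate. ∎

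*Corollary 3.* Let $1/\delta$ be the denominator of $q$, so that every increase of $H$ is at least $\delta$. The expected number of revisions by time 1 is $n$. A node with no free history to $z$ therefore has likelihood at most $ne^{-\beta\delta}$. A node with a free history of $k$ steps has likelihood at least
$$e^{-n}\frac{n^k}{k!}\Big(\frac1{2n}\Big)^k=\frac{e^{-n}}{2^kk!}.$$

Given a formula $\phi$ and a variable $x_i$, build the following program. In the states $s_1,s_2,s_*$, any bit may be flipped without changing the control state. From $s_j$, an instruction that checks $x_i=j-1$ enters a separate copy of the left-to-right short-circuit evaluation of $\phi$. This evaluation has one control state per leaf and does not alter the memory. Its true exit is $s_*$, and its false exit is a dead end belonging to that copy. There are $O(m)$ instructions.

If $\phi$ has a satisfying assignment with $x_i=j-1$, there is a run of $O(m)$ steps from $(s_j,0)$ to $(s_*,0)$. Conversely, take a run from some $(s_j,x)$, stop it at its first visit to $s_*$, and consider the part after its last visit to $s_j$. The memory is constant during this part, and the evaluation is deterministic. Hence the memory is a satisfying assignment with $x_i=j-1$.

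The network contains the tests $[I'=u]$, so $m=O(n^2)$. Thus, if $\phi$ is satisfiable, some free history has $k=n^{O(1)}$ steps. For $\beta=n^C$ with $C$ large enough, the lower bound above exceeds $2^n$ times the upper bound. The algorithm must then return a node $i_j$ for which $x_i=j-1$ extends to a satisfying assignment.

We fix the $N$ variables one after another in this way, choosing arbitrarily if a node other than $i_1,i_2$ is returned. The formula is satisfiable if and only if the resulting assignment satisfies it. ∎
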